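# The pre-log of Gaussian broadcast with noisy feedback, for every noise spectrum and almost every eigenbasis

Claude

*Autonomous unpublished manuscript*

*Abstract*—With perfect feedback and anti-correlated noises, the two-receiver scalar Gaussian broadcast channel is known to have a pre-log of two. We consider $K$ receivers, a noise covariance matrix with arbitrary eigenvalues $\lambda_1\ge\dots\ge\lambda_K$, and arbitrary passive Gaussian feedback, from which the transmitter estimates the past noises with largest mean-squared error $\tau^2$. For almost every eigenbasis, the capacity region is approximately the set of rates in which any $s$ receivers together obtain at most $\frac12\log(1+P/(\lambda_s+\tau^2))$. The approximation is to within a factor $1-\epsilon$, for any $\epsilon>0$, and an additive constant that does not depend on the power, the eigenvalues, or the feedback. This determines the pre-log, for those eigenbases, when the eigenvalues and $\tau^2$ scale as arbitrary powers of $P$. For a single interferer with distinct nonzero gains in white noise, no genericity is needed and the gap is a constant.

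## I. INTRODUCTION

Feedback does not increase the capacity of a memoryless point-to-point channel, but it can enlarge the capacity region of a broadcast channel, as shown by Dueck [2] and, for Gaussian noise, by Ozarow and Leung [3]. Wigger and Gastpar [1] found that the gain can be large. With two receivers, fully anti-correlated noises, and perfect feedback, the pre-log of the sum-rate capacity is two.

Gastpar, Lapidoth, Steinberg, and Wigger [4] examined how robust this gain is. For two receivers with perfect feedback and correlation $-1+P^{-\zeta}$, the pre-log is $\min\{2,1+\zeta\}$ [4, Thm. 3]. With feedback noise that decays more slowly than every power of $P$, it is one [4, Thm. 5 and Note 4]. Faster decay was left open there, and feedback noise correlated with the forward noise was not treated. For $K$ receivers and perfect feedback, the same paper gives the pre-log when the noise covariance has rank one [4, Thm. 10]. Ardestanizadeh, Minero, and Franceschetti [5] proved the upper bound $K-r+1$ for rank $r$, and attained it with particular matrices. For two receivers with independent noises, Ravi, Pillai, Prabhakaran, and Wigger [6] determined when passive noisy feedback helps at all.

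The main result of this note treats many receivers, imperfect correlation, and imperfect feedback together. Let the $s$-th largest eigenvalue of the noise covariance scale as $P^{-\zeta_s}$, with $\zeta_1=0$. Let the transmitter's largest mean-squared error about the past noises scale as $P^{-\xi}$. For almost every eigenbasis, the pre-log is

$$\min_{1\le s\le K}\ \frac Ks\,\bigl(1+\min\{\zeta_s,\xi\}\bigr).$$

This follows from an approximation of the whole capacity region that is uniform in the power, the eigenvalues, and the feedback. Thus the full pre-log $K$ requires neither a singular covariance matrix nor noise-free feedback.

An extension concerns one interferer with distinct nonzero gains in white noise. There we obtain the capacity region to within a constant, with no exceptional set. This contains the main theorem of [1] and answers the question about decaying feedback noise left open in [4].

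Several ingredients are borrowed. Cancelling each noise sample in the next channel use is the successive noise cancellation of [4], and broadcasting a description of a common noise goes back to [2]. Boxes of monomials come from the interference alignment of Cadambe and Jafar [7], and their use with real coefficients comes from Motahari, Oveis-Gharan, Maddah-Ali, and Khandani [8]. The organization in stages resembles that of Maddah-Ali and Tse [9]. The converse uses Sato's change of the joint noise law [10], which is also applied to noisy feedback in [6]. Our contribution is a cascade that makes each stage absorb the noise of the preceding ones, although every stage faces a different number of noise components.

One motivation for the model is a set of receivers exposed to several outside interferers of very different strengths, on top of thermal noise. The covariance matrix is then nonsingular, and its eigenvalues are spread over many scales.

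## II. THE MODEL

There are $K\ge2$ receivers. The time-$t$ input $X_t\in\mathbb R$ produces the outputs

$$Y_{k,t}=X_t+Z_{k,t},\qquad k\in\{1,\dots,K\}.$$

After time $t$ the transmitter observes a finite-dimensional vector $\mathbf V_t$. The pairs $(\mathbf Z_t,\mathbf V_t)$ are independent and identically distributed (iid), centered, jointly Gaussian, and independent of the messages. The messages $M_k$ are independent and uniform over $\{1,\dots,\lfloor2^{nR_k}\rfloor\}$, and

$$X_t=f_t^{(n)}(M_1,\dots,M_K,\mathbf V^{t-1}),\qquad \frac1n\sum_{t=1}^n\mathsf E[X_t^2]\le P.$$

Receiver $k$ guesses $M_k$ from its own outputs. A rate vector is achievable if the probability that some receiver errs can be made to tend to zero. The sum-rate capacity is denoted by $C$. Logarithms are to base two.

The transmitter can subtract its own input from whatever is fed back, so perfect feedback corresponds to $\mathbf V=\mathbf Z$. The model also covers feedback from a subset of the receivers, feedback of linear combinations of outputs, and Gaussian feedback noise with any correlation to the forward noise. The feedback is passive: the receivers do not encode it.

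Write the covariance matrix of $\mathbf Z$ as

$$\mathsf K=\mathsf U\,\mathrm{diag}(\lambda_1,\dots,\lambda_K)\,\mathsf U^{\mathsf T},\qquad \lambda_1\ge\dots\ge\lambda_K\ge0,\quad\lambda_1>0,$$

with $\mathsf U$ orthogonal. Define

$$\hat{\mathbf Z}=\mathsf E[\mathbf Z\mid\mathbf V],\qquad \tilde{\mathbf Z}=\mathbf Z-\hat{\mathbf Z},\qquad \tau_k^2=\mathsf{Var}(\tilde Z_k),\qquad \tau^2=\max_k\tau_k^2 .$$

Note that $\tau^2\le\lambda_1$. Finally, put

$$\nu_s=\lambda_s+\tau^2,\qquad C_s=\tfrac12\log\Bigl(1+\frac P{\nu_s}\Bigr),$$

with $C_s=\infty$ if $\nu_s=0$. Let $\mathcal R$ be the set of nonnegative rate vectors satisfying

$$\sum_{k\in S}R_k\le C_{|S|}\qquad\text{for every nonempty }S\subseteq\{1,\dots,K\}.\tag{1}$$

## III. THE MAIN RESULT

As in [4], we let the noise and feedback statistics depend on $P$.

*Definition 1:* The (generalized) pre-log is

$$\kappa=\varlimsup_{P\to\infty}\frac{C}{\frac12\log(1+P)}.$$

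We start with a converse. Let $\mathsf U_j$ denote the matrix formed by the first $j$ columns of $\mathsf U$.

*Lemma 1:* Let $0<\mu\le1$. Suppose that, for every $j$, each $j\times j$ submatrix of $\mathsf U_j$ has smallest singular value at least $\mu$. Then every achievable rate vector satisfies

$$\sum_{k\in S}R_k\le C_{|S|}+c\qquad\text{for every nonempty }S,\tag{2}$$

where $c$ depends only on $K$ and $\mu$.

The proof is in Appendix A. The main result is that this bound is essentially tight. "Almost every" refers to Haar measure on the orthogonal group.

*Theorem 1:* For almost every orthogonal matrix $\mathsf U_0$ and every $\epsilon\in(0,1)$, there are a neighborhood $\mathcal U$ of $\mathsf U_0$ and a constant $c$ with the following property. For all $\mathsf U\in\mathcal U$, all powers $P>0$, all eigenvalues, and all feedback laws:

(a) every achievable rate vector satisfies (2);

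(b) for every $(R_1,\dots,R_K)\in\mathcal R$, the rates $\bigl((1-\epsilon)R_k-c\bigr)^+$, $k=1,\dots,K$, are simultaneously achievable.

The proof is in Section V. Averaging (1) over all sets of size $s$, and testing equal rates, shows that the largest sum-rate in $\mathcal R$ is

$$C^*=\min_{1\le s\le K}\frac KsC_s .$$

Theorem 1 therefore gives $(1-\epsilon)C^*-Kc\le C\le C^*+Kc$. Letting first $P\to\infty$ and then $\epsilon\to0$ yields the pre-log.

*Corollary 1:* Let $\mathsf U$ equal, or converge as $P\to\infty$ to, a matrix $\mathsf U_0$ as in Theorem 1. Suppose that

$$-\frac{\log\lambda_s}{\log P}\to\zeta_s,\qquad-\frac{\log\tau^2}{\log P}\to\xi,$$

where $\zeta_1=0$ and the other limits may be infinite. Then

$$\kappa=\min_{1\le s\le K}\frac Ks\bigl(1+\min\{\zeta_s,\xi\}\bigr).\tag{3}$$

In particular, $\kappa=K$ if and only if $\zeta_s\ge s-1$ for all $s$ and $\xi\ge K-1$.

For a fixed covariance matrix of rank $r$ with perfect feedback, (3) reduces to $K/r$. With $r=2<K$ this exceeds one, although no two noises are fully correlated or anti-correlated. The assertion in [1, Sec. IV-B] that the pre-log is one in this situation therefore does not hold.

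The general formula cannot be recovered by sorting the noise components into strong and weak ones. With perfect feedback, the exponents $\zeta_s=s-1$ give $\kappa=K$. Now round this spectrum up to two levels: the first $r$ eigenvalues to $\lambda_1$ and the others to $\lambda_{r+1}$. The pre-log falls to $\min\{K/r,r+1\}\le\sqrt K+1$.

Theorem 1 has limits. Neither the exceptional set nor the constant $c$ is explicit. Some exceptional set is necessary, since a rank-one noise with equal gains makes all receivers identical. Also, $\mathsf U$ stays near $\mathsf U_0$, so the theorem does not address receivers whose noise variances scale differently with $P$.

## IV. SOME EXTENSIONS

### A. Noisy and Limited Feedback

Suppose all outputs are fed back over links with independent noises of variance $\sigma^2$. The covariance matrix of $\tilde{\mathbf Z}$ then has largest eigenvalue $\lambda_1\sigma^2/(\lambda_1+\sigma^2)$. Hence $\tau^2$ is within a factor $2K$ of $\min\{\lambda_1,\sigma^2\}$. For $\sigma^2=P^{-\xi}$ with $\xi\ge0$, formula (3) applies with this $\xi$.

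Suppose instead that only $m<K$ outputs are fed back, without noise. The covariance matrix of $\tilde{\mathbf Z}$ differs from $\mathsf K$ by a matrix of rank at most $m$, so $\tau^2\ge\lambda_{m+1}/K$. Inequality (16) in Appendix A gives $\tau^2\le c\lambda_{m+1}$. Thus $\xi=\zeta_{m+1}$, and we obtain the following.

*Corollary 2:* Under the assumptions of Corollary 1, noise-free feedback from any $m$ receivers, $1\le m<K$, gives

$$\kappa=\min\Bigl\{1+\zeta_{m+1},\ \min_{s\le m}\frac Ks(1+\zeta_s)\Bigr\}.$$

### B. One Interferer

A single interferer in white noise corresponds to $\lambda_2=\dots=\lambda_K$. Here the genericity assumption and the factor $1-\epsilon$ can both be removed.

*Theorem 2:* Suppose that $\lambda_2=\dots=\lambda_K$, and that the first column $\mathbf a$ of $\mathsf U$ satisfies $|a_k|\ge\mu$ and $|a_k-a_l|\ge\mu$ for all $k\ne l$ and some $\mu>0$. Then (a) and (b) of Theorem 1 hold with $\epsilon=0$, for all powers and feedback laws, with a constant that depends only on $K$ and $\mu$. In particular, $C$ is within such a constant of $\min\{KC_1,C_2\}$.

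The proof is in Appendix C.

### C. Two Receivers

For $K=2$ the assumption on the eigenvalues in Theorem 2 always holds. Fix the noise variances $\sigma_1^2,\sigma_2^2>0$, and let $\rho_z$ be the noise correlation. Then $\lambda_1\lambda_2=\sigma_1^2\sigma_2^2(1-\rho_z^2)$. As $\rho_z\to\pm1$, the direction of $\mathbf a$ tends to that of $(\sigma_1,\pm\sigma_2)$. This gives the following.

*Corollary 3:* Let $\rho_z\to-1$, or let $\rho_z\to1$ with $\sigma_1\ne\sigma_2$. Suppose that $-\log(1-|\rho_z|)/\log P\to\zeta$, and that the feedback links have independent noises of variance $P^{-\xi}$, where $\zeta,\xi\in[0,\infty]$. Then

$$\kappa=1+\min\{1,\zeta,\xi\}.$$

The main theorem of [1] is the case $\rho_z=-1$, $\xi=\infty$. Feedback noise of variance $1/P$ already suffices for a pre-log of two.

## V. ENCODING SCHEME AND ANALYSIS

To serve $m$ receivers, we write their $m$ message arrays as sums of shifted copies of $m$ auxiliary arrays $\omega_1,\dots,\omega_m$. These are sent in stages $s=m,\dots,1$. Stage $s$ sends $\omega_s$ at a signal level that may lie below the $s-1$ strongest noise components, but lies above the others. The receivers read their outputs so that those $s-1$ components appear with the same shifts as $\omega_1,\dots,\omega_{s-1}$. The transmitter can therefore absorb the noise into the remaining arrays, and each stage leaves one array fewer.

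Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|y\|_{\mathbb T}$ be the distance from $y$ to the nearest integer.

### A. Diophantine Approximation

We use a theorem of Kleinbock and Margulis [11, Thm. A and Conj. H₁]. Let $f_1,\dots,f_n$ be real analytic on a domain, with $1,f_1,\dots,f_n$ linearly independent over $\mathbb R$. Then, for almost every $x$ and every $\epsilon>0$, only finitely many $\mathbf m\in\mathbb Z^n$ satisfy $\|\mathbf m\cdot\mathbf f(x)\|_{\mathbb T}\le\|\mathbf m\|_\infty^{-n(1+\epsilon)}$.

*Lemma 2:* Almost every $\mathsf G\in\mathbb R^{K\times K}$ has the following property. For any $d$ distinct monomials $\gamma_1,\dots,\gamma_d$ in the entries of $\mathsf G$ and any $\epsilon>0$, there is $c>0$ such that

$$|\mathbf n\cdot\boldsymbol\gamma|\ge c\,\|\mathbf n\|_\infty^{-(d-1)(1+\epsilon)}\qquad\text{for all nonzero }\mathbf n\in\mathbb Z^d .$$

*Proof:* For almost every $\mathsf G$, no nonzero integer polynomial vanishes at $\mathsf G$. This settles $d=1$. For $d\ge2$, apply the cited theorem to $\gamma_1/\gamma_d,\dots,\gamma_{d-1}/\gamma_d$ on each open orthant. The finitely many exceptions have $\mathbf n\cdot\boldsymbol\gamma\neq0$ and are absorbed into $c$. There are only countably many sets of monomials, so one null set serves for all. ∎

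The second tool is a classical quantitative form of Kronecker's theorem (cf. [12, Ch. V]). A proof is included in Appendix B.

*Lemma 3:* Let $\boldsymbol\gamma\in\mathbb R^d$, let $q$ be a positive integer, and let $\delta>0$. Suppose that $|\mathbf n\cdot\boldsymbol\gamma|\ge\delta$ for all $\mathbf n\in\mathbb Z^d$ with $0<\|\mathbf n\|_\infty\le2q$. Then for every $\boldsymbol\omega\in\mathbb T^d$ there is a real $x$ with

$$|x|\le c/\delta,\qquad\|x\gamma_i-\omega_i\|_{\mathbb T}\le c/q\quad(i=1,\dots,d),$$

where $c$ depends only on $d$.

### B. Choice of Parameters

By the QR decomposition and Fubini's theorem, for almost every $\mathsf U_0$ there is an invertible upper triangular matrix $\mathsf T$ such that $\mathsf U_0\mathsf T$ has the property in Lemma 2. Fix such a pair.

No minor of $\mathsf U_0\mathsf T$ vanishes. Since $\mathsf T$ is triangular, no $j\times j$ minor of the first $j$ columns of $\mathsf U_0$ vanishes either. Lemma 1 thus applies uniformly near $\mathsf U_0$, which proves part (a) of Theorem 1.

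For part (b), fix $\epsilon\in(0,1/3)$. We prove the claim with $3\epsilon$ in place of $\epsilon$. Until the last step, the constants $c,c_0,c_1$ depend only on $\mathsf U_0$, $\mathsf T$, and $\epsilon$, and not on the integer $q$ introduced below. The value of $c$ may change from line to line. We may assume $P\ge\nu_1$, since otherwise every rate in $\mathcal R$ is below $1/2$.

*The noise.* Put $\mathsf G=(g_{k,i})=\mathsf U\mathsf T$ and $\hat{\mathbf W}=\mathsf G^{-1}\hat{\mathbf Z}$. The transmitter learns $\hat{\mathbf W}$ after each channel use. The $l$-th entry of $\mathsf U^{\mathsf T}\hat{\mathbf Z}$ has variance at most $\lambda_l$, and $\mathsf T^{-1}$ is upper triangular. Hence $\mathsf{Var}(\hat W_i)\le c\lambda_i$. For every $s$ we therefore have

$$Z_k=\sum_{i<s}g_{k,i}\hat W_i+N_{k,s},\qquad\mathsf E[N_{k,s}^2]\le c\,\nu_s,\tag{4}$$

where $N_{k,s}=\tilde Z_k+\sum_{i\ge s}g_{k,i}\hat W_i$.

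*The indices.* Choose an integer $D$ such that the sets of integer matrices

$$\mathcal A=\{0,\dots,D-1\}^{K\times K},\qquad\mathcal B=\{0,\dots,D\}^{K\times K}$$

satisfy $|\mathcal A|\ge(1-\epsilon)|\mathcal B|$. Let $e_{k,i}$ be the matrix with a one in position $(k,i)$ and zeros elsewhere. For $s\in\{1,\dots,K\}$ and $\beta\in\mathcal B$, define

$$\gamma_s(\beta)=\prod_{k=1}^K\prod_{i<s}g_{k,i}^{\beta_{k,i}} .$$

These numbers are bounded by a constant, uniformly in $\mathsf U$.

Partition $\mathcal B$ into *$s$-cells*. Two matrices lie in the same $s$-cell if they agree in columns $s+1,\dots,K$ and have the same row sums $\sum_{i\le s}\beta_{k,i}$ for all $k$. The cells have two properties.

First, a matrix is determined within its $s$-cell by its first $s-1$ columns. So the monomials $\gamma_s(\beta)$ on one $s$-cell are distinct.

Second, for $\alpha\in\mathcal A$ and $i<s$, the matrices $\alpha+e_{k,i}$ and $\alpha+e_{k,s}$ lie in the same $s$-cell, and

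$$\gamma_s(\alpha+e_{k,i})=g_{k,i}\,\gamma_s(\alpha+e_{k,s}).\tag{5}$$

*The resolution.* Let $q\ge2$ be an integer. At $\mathsf U=\mathsf U_0$, Lemma 2 shows that the monomials of any cell of size $d$ satisfy the hypothesis of Lemma 3 with $\delta=c\,q^{-(d-1)(1+\epsilon)}$. For fixed $q$ this involves finitely many inequalities. They remain valid with $\delta/2$ for all $\mathsf U$ in a neighborhood of $\mathsf U_0$, which depends on $q$. Put

$$w=(1+\epsilon)\log q+c_0,$$

with $c_0\ge1$ sufficiently large. For $\mathsf U$ in that neighborhood, Lemma 3 gives the following. For every $s$-cell $\Gamma$ and all targets $\omega(\beta)\in\mathbb T$, $\beta\in\Gamma$, there is a real $x$ with

$$|x|\le\frac{2^{|\Gamma|w}}q,\qquad\|x\gamma_s(\beta)-\omega(\beta)\|_{\mathbb T}\le\frac cq\quad(\beta\in\Gamma).\tag{6}$$

### C. The Scheme

Let $(R_1,\dots,R_K)\in\mathcal R$. The construction above is symmetric in the rows of $\mathsf G$, so we may assume $R_1\ge\dots\ge R_K$. Put

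$$L=|\mathcal B|w,\qquad n_s=\lfloor R_s/L\rfloor,\qquad n_{K+1}=0.$$

*Packets.* A packet of order $m$ carries symbols $\theta_k(\alpha)\in q^{-1}\mathbb Z/\mathbb Z$, for $\alpha\in\mathcal A$, to each receiver $k\le m$. It occupies $m$ consecutive channel uses, called its stages $m,m-1,\dots,1$.

In each channel use we start $n_m-n_{m+1}$ packets of order $m$, for every $m$. Thus $n_k$ new packets per channel use serve Receiver $k$. At any time, at most $n_s$ packets are in stage $s$.

For a new packet, the transmitter finds arrays $\omega_1,\dots,\omega_m:\mathcal B\to\mathbb T$ such that

$$\sum_{i\le m}\omega_i(\alpha+e_{k,i})=\theta_k(\alpha)\qquad(k\le m,\ \alpha\in\mathcal A).\tag{7}$$

This system is triangular. Use equation $(k,\alpha)$ to define $\omega_k(\alpha+e_{k,k})$, in order of increasing trace of $\alpha$, and set all remaining entries to zero. Distinct equations define distinct entries. The other entries in equation $(k,\alpha)$ have indices of trace $\operatorname{tr}\alpha$, so each is either zero or was defined earlier.

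*Forming the input.* A packet in stage $s$ is to send its current array $\omega_s$. List the $s$-cells of all packets in stage $s$, first for $s=1$, then for $s=2$, and so on. Call the list $\Gamma_1,\Gamma_2,\dots$, and set

$$A_0=\frac{\sqrt P}2,\qquad A_\ell=2^{-|\Gamma_\ell|w}A_{\ell-1},\qquad F_\ell=\frac1{qA_\ell}.$$

These numbers do not depend on the data, so the receivers know them.

If $\Gamma_\ell$ belongs to a packet in stage $s$, then (1) gives

$$\log(A_0/A_\ell)\le L(n_1+\dots+n_s)\le R_1+\dots+R_s\le C_s .$$

Since $P\ge\nu_s$, it follows that $A_\ell\ge\sqrt{\nu_s}/3$, that is,

$$F_\ell\sqrt{\nu_s}\le3/q.\tag{8}$$

The transmitter now chooses $x_1,x_2,\dots$ in turn. At step $\ell$ it applies (6) to the targets

$$\omega_s(\beta)-F_\ell\gamma_s(\beta)(x_1+\dots+x_{\ell-1}),\qquad\beta\in\Gamma_\ell,$$

and sets $x_\ell=x/F_\ell$. Then $|x_\ell|\le A_{\ell-1}$. It sends $X=\sum_\ell x_\ell$.

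Each $A_\ell$ is at most half of the preceding one. Hence $|X|\le\sqrt P$, and the terms after $x_\ell$ add up to at most $2A_\ell$ in magnitude. For a given packet in stage $s$, write $F(\beta)=F_\ell$ when $\beta$ lies in its cell $\Gamma_\ell$. We have shown that

$$\bigl\|F(\beta)\gamma_s(\beta)X-\omega_s(\beta)\bigr\|_{\mathbb T}\le c/q\qquad(\beta\in\mathcal B).\tag{9}$$

*Using the feedback.* After this channel use, the transmitter discards $\omega_s$. For $i<s$ and all $\beta\in\mathcal B$, it updates the packet's remaining arrays by

$$\omega_i(\beta)\ \leftarrow\ \omega_i(\beta)-F(\beta)\gamma_s(\beta)\hat W_i\pmod1.\tag{10}$$

*Decoding.* In stage $s$ of a packet of order $m$, Receiver $k\le m$ records, for each $\alpha\in\mathcal A$,

$$y_{k,s}(\alpha)=F(\beta)\gamma_s(\beta)Y_k\pmod1,\qquad\text{where }\beta=\alpha+e_{k,s}.$$

After stage 1 it rounds $\sum_{s\le m}y_{k,s}(\alpha)$ to the nearest point $\hat\theta_k(\alpha)$ of $q^{-1}\mathbb Z/\mathbb Z$.

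### D. Analysis

Fix a packet of order $m$, a receiver $k\le m$, and $\alpha\in\mathcal A$. Define

$$E_s=\sum_{i\le s}\omega_i(\alpha+e_{k,i}),$$

with the arrays as they stand at the beginning of stage $s$, and put $E_0=0$. By (7), $E_m=\theta_k(\alpha)$.

Let $\beta=\alpha+e_{k,s}$. For $i<s$, the indices $\alpha+e_{k,i}$ and $\beta$ lie in the same $s$-cell, so $F(\alpha+e_{k,i})=F(\beta)$. From (5) and (10) we get, modulo one,

$$E_s-E_{s-1}=\omega_s(\beta)+F(\beta)\gamma_s(\beta)\sum_{i<s}g_{k,i}\hat W_i .$$

Comparing with (4), the $s-1$ strong noise components cancel exactly:

$$y_{k,s}(\alpha)-(E_s-E_{s-1})=\bigl[F(\beta)\gamma_s(\beta)X-\omega_s(\beta)\bigr]+F(\beta)\gamma_s(\beta)N_{k,s}.\tag{11}$$

By (4), (8), and (9), the right side has expected distance at most $c/q$ from the integers. Summing over $s$ gives

$$\mathsf E\Bigl\|\sum_{s\le m}y_{k,s}(\alpha)-\theta_k(\alpha)\Bigr\|_{\mathbb T}\le\frac cq.\tag{12}$$

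Thus $\hat\theta_k(\alpha)-\theta_k(\alpha)=J/q$ modulo one, for an integer random variable $J$ with $\mathsf E|J|\le c$. The entropy of such a variable is at most a constant $c_1$.

Now take a block of $n$ channel uses, start packets during the first $n-K+1$ of them, and draw all symbols independently and uniformly. The conditional entropy of Receiver $k$'s symbols given its estimates is at most the sum of the entropies of the errors. Their mutual information is therefore at least

$$(n-K+1)\,n_k|\mathcal A|\,(\log q-c_1).$$

Independent repetitions of the block form a discrete memoryless channel with a separate input for each receiver. Independent random outer codes achieve these mutual informations simultaneously, each receiver treating the other inputs as noise. The power constraint holds because $|X|\le\sqrt P$ always.

Let $n\to\infty$, and use $n_k\ge R_k/L-1$. For $\log q>c_1$, Receiver $k$ obtains every nonnegative rate below

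$$\frac{|\mathcal A|}{|\mathcal B|}\cdot\frac{\log q-c_1}{(1+\epsilon)\log q+c_0}\,R_k-|\mathcal A|\log q.\tag{13}$$

Finally, fix $q$ so large that the second fraction is at least $1-2\epsilon$. This choice does not depend on $P$, the eigenvalues, or the feedback, and it determines the neighborhood $\mathcal U$. The coefficient of $R_k$ in (13) is then at least $1-3\epsilon$, and the subtracted term is a constant. This concludes the proof of Theorem 1. ∎

## APPENDIX

### A. Proof of Lemma 1

Here $c$ denotes constants that depend only on $K$ and $\mu$.

The error probability of Receiver $k$ depends on the noise and feedback only through the joint law of $(Z_k,\mathbf V)$. We may therefore replace $\tilde{\mathbf Z}$ by a Gaussian vector, independent of $\mathbf V$, whose entries are independent with the same variances $\tau_k^2$. This does not change the achievable rates. Call the resulting noise $\mathbf Z'$.

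Fix $S$. Among the vectors $\mathbf b$ supported on $S$ with $\sum_kb_k=1$, choose one that minimizes

$$\eta^2=\mathsf{Var}(\mathbf b^{\mathsf T}\mathbf Z')=\mathsf{Var}(\mathbf b^{\mathsf T}\hat{\mathbf Z})+\sum_kb_k^2\tau_k^2 .$$

By minimality, $\mathbf b^{\mathsf T}\mathbf Z'$ is uncorrelated with, and hence independent of, the differences $Z'_k-Z'_l$ for $k,l\in S$. So $X+\mathbf b^{\mathsf T}\mathbf Z'$ is a sufficient statistic for $X$ given the outputs in $S$.

Let the receivers in $S$ cooperate. The time-$t$ noise is independent of the messages and the past, so the mutual information between the messages and these outputs is at most $\sum_tI(X_t;\mathbf Y_{S,t})$. Fano's inequality gives

$$\sum_{k\in S}R_k\le\tfrac12\log\bigl(1+P/\eta^2\bigr).\tag{14}$$

It remains to show that $\lambda_{|S|}+\tau^2\le c\eta^2$.

The Cauchy–Schwarz inequality gives $\mathsf{Var}(\mathbf b^{\mathsf T}\tilde{\mathbf Z})\le K\sum_kb_k^2\tau_k^2$. Therefore, for all $j$ and $k$,

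$$\lambda_j\|\mathsf U_j^{\mathsf T}\mathbf b\|^2\le\mathbf b^{\mathsf T}\mathsf K\mathbf b\le K\eta^2,\qquad|b_k|\tau_k\le\eta.\tag{15}$$

Put $b^*=\max_k|b_k|$, so that $b^*\ge1/K$. For $j=|S|$, the hypothesis gives $\|\mathsf U_j^{\mathsf T}\mathbf b\|\ge\mu b^*$. Hence $\lambda_{|S|}\le c\eta^2$.

To bound $\tau$, consider any set $I$ of $j\ge1$ receivers, and put $\lambda_{K+1}=0$. Write $\mathbf Z=\mathsf U_j\mathsf U_j^{\mathsf T}\mathbf Z+\mathbf Z^\perp$, where $\mathsf E\|\mathbf Z^\perp\|^2\le K\lambda_{j+1}$. The rows of $\mathsf U_j$ indexed by $I$ form a matrix whose inverse has norm at most $1/\mu$. So each $Z_l$ is a linear combination of the $Z_k$, $k\in I$, with coefficients at most $1/\mu$ in magnitude, plus an error of variance at most $c\lambda_{j+1}$. Estimating each $Z_k$, $k\in I$, by $\hat Z_k$ yields

$$\tau^2\le c\Bigl(\max_{k\in I}\tau_k^2+\lambda_{|I|+1}\Bigr).\tag{16}$$

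Apply this with $I=\{k:|b_k|\ge\mu b^*/(2K)\}$ and $j=|I|$. By (15), $\tau_k^2\le c\eta^2$ for $k\in I$. The entries of $\mathbf b$ outside $I$ form a vector of norm at most $\mu b^*/2$, so

$$\|\mathsf U_j^{\mathsf T}\mathbf b\|\ge\mu b^*-\mu b^*/2\ge\mu/(2K).$$

By (15) again, $\lambda_{j+1}\le\lambda_j\le c\eta^2$. Thus (16) gives $\tau^2\le c\eta^2$, and (2) follows from (14). ∎

### B. Proof of Lemma 3

Let $\phi$ be the probability density on $\mathbb T$ proportional to $(\sin\pi qy/\sin\pi y)^4$. Both $\phi(y)$ and $\phi(y)\sin^2\pi y$ are trigonometric polynomials of degree less than $2q$. The second and fourth powers of $\sin\pi qy/\sin\pi y$ integrate to $q$ and $(2q^3+q)/3$, respectively. Hence

$$\int_{\mathbb T}\phi(y)\sin^2\pi y\,dy\le\frac3{2q^2}.$$

Let $\psi$ be the probability density on $\mathbb R$ proportional to $(\sin(\pi\delta x/2)/x)^4$. Both $\psi(x)$ and $x^2\psi(x)$ are integrable, and their Fourier transforms vanish at all frequencies of magnitude at least $\delta$. Moreover, $\int x^2\psi(x)\,dx=c'/\delta^2$ for an absolute constant $c'$.

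Consider

$$p(x)=\psi(x)\prod_{i=1}^d\phi(x\gamma_i-\omega_i),$$

and expand the periodic factors in Fourier series. Each nonconstant term has a frequency $\mathbf n\cdot\boldsymbol\gamma$ of magnitude at least $\delta$, so it integrates to zero against $\psi(x)$ and against $x^2\psi(x)$. The same holds when one factor is multiplied by $\sin^2\pi(x\gamma_i-\omega_i)$. Thus $p$ is a probability density, and

$$\int\Bigl(\delta^2x^2+q^2\sum_{i=1}^d\sin^2\pi(x\gamma_i-\omega_i)\Bigr)p(x)\,dx\le c'+\frac{3d}2 .$$

At some $x$ the expression in parentheses does not exceed this bound. Since $|\sin\pi y|\ge2\|y\|_{\mathbb T}$, that $x$ has the required properties. ∎

### C. Proof of Theorem 2

Here $c$ denotes constants that depend only on $K$ and $\mu$.

*Converse.* Inequalities (14) and (15) hold for every $\mathsf U$. If $S=\{k\}$, then

$$\eta^2=\mathsf{Var}(Z_k)\ge\mu^2\lambda_1\ge\mu^2\nu_1/2 .$$

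If $|S|\ge2$, then $\lambda_2\|\mathbf b\|^2\le\mathbf b^{\mathsf T}\mathsf K\mathbf b\le K\eta^2$, so $\lambda_2\le c\eta^2$. Choose $k$ with $|b_k|\ge1/K$, so that $\tau_k\le K\eta$. For $I=\{k\}$, the proof of (16) uses only $|a_k|\ge\mu$. Hence $\tau^2\le c\eta^2$. This proves (a).

*Achievability.* We combine the successive noise cancellation of [4] with a layer of common data. We may assume that $P/\nu_1$ exceeds a large constant, since otherwise all rates in $\mathcal R$ are bounded.

Put $h_k=1/a_k$, so that $|h_k|\le1/\mu$ and $|h_k-h_l|\ge\mu$. With $\hat W=\mathbf a^{\mathsf T}\hat{\mathbf Z}$ we have

$$\mathbf Z=\mathbf a\hat W+\mathbf N,\qquad\mathbf N=(\mathsf I-\mathbf a\mathbf a^{\mathsf T})\mathbf Z+\mathbf a\mathbf a^{\mathsf T}\tilde{\mathbf Z}.$$

Here $\mathsf{Var}(\hat W)\le\nu_1$ and $\mathsf E\|\mathbf N\|^2\le K\nu_2$.

Define $\nu>0$ by $\frac12\log(1+P/\nu)=\min\{C_2,KC_1\}$. Then $\nu_2\le\nu\le\nu_1$. Let $q=\lfloor\sqrt{\nu_1/\nu}\rfloor+1$. Take a point of $\mathcal R$ with $R_1\ge\dots\ge R_K$, put $R_{K+1}=0$, and let $R_\Sigma$ be its sum-rate. Then

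$$R_1\le C_1,\qquad R_\Sigma\le\min\{C_2,KC_1\}\le C_1+\log q.\tag{17}$$

The input is $X=X'+X''$. The common layer $X'$ takes one of $\lceil2^{C_1}\rceil$ equally spaced values in $[0,\sqrt P/2]$. The second layer will satisfy $\mathsf E[X''^2]\le c\nu_1\le P/4$ for all values of the data, so the power constraint holds.

The spacing of the values of $X'$ is at least $\sqrt{\nu_1}/3$. Rounding $Y_k$ therefore recovers the index of $X'$ up to an integer error of bounded mean magnitude, and $H(X'\mid Y_k)\le c$. Revealing the sequence of common symbols to a receiver thus increases its mutual information by at most $c$ bits per channel use. We may compute as if there were a noiseless common link of rate $C_1$, and subtract $c$ at the end.

A packet of order $m$ now carries one symbol $\theta_k\in\sqrt\nu\,\{0,\dots,q-1\}$ to each receiver $k\le m$. Let $p_0,\dots,p_{m-1}$ solve

$$\sum_{i=0}^{m-1}p_ih_k^i=\theta_k,\qquad k\le m.$$

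Lagrange interpolation gives $|p_i|\le c\sqrt{\nu_1}$. The packet takes the second layer of $m-1$ channel uses, labelled $(m-1),\dots,(1)$ in time order. With $\hat W_{(m)}=0$, the transmitter sends

$$X''_{(i)}=p_i-\hat W_{(i+1)}$$

and afterwards computes $B=p_0-\hat W_{(1)}$. Because $h_ka_k=1$, the terms in $\hat W$ telescope:

$$B+\sum_{i=1}^{m-1}h_k^i\bigl(Y_{k,(i)}-X'_{(i)}\bigr)=\theta_k+\sum_{i=1}^{m-1}h_k^iN_{k,(i)}.\tag{18}$$

The last sum has mean square at most $c\nu$.

The transmitter sends $\lfloor B/\sqrt\nu\rfloor\bmod q$ on the common link, using $\log q$ bits. By (18), Receiver $k$ recovers $\theta_k/\sqrt\nu$ modulo $q$, up to an integer error whose mean magnitude, and hence entropy, is bounded by a constant. For $m=1$ there is no error.

It remains to schedule the packets. Put

$$\varrho=\min\Bigl\{1,\frac{\log q}{R_\Sigma-R_1}\Bigr\},$$

with $\varrho=1$ if the denominator is zero. In each block of $n$ channel uses, run $\lfloor n\varrho(R_m-R_{m+1})/\log q\rfloor$ packets of order $m$, for every $m$. In addition, send $\lfloor n(1-\varrho)R_k\rfloor$ bits for Receiver $k$ directly on the common link. All common data belonging to a block are sent during the next block.

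The packets occupy at most $n\varrho(R_\Sigma-R_1)/\log q\le n$ uses of the second layer. By (17), the number of common bits per block is at most

$$n\bigl(\varrho R_1+(1-\varrho)R_\Sigma\bigr)=n\max\{R_1,R_\Sigma-\log q\}\le nC_1 .$$

The schedule is therefore feasible.

With independent uniform data, each block carries $nR_k-o(n)$ bits for Receiver $k$. At most $n$ packets per block have order two or more, and each loses at most $c$ bits of mutual information. Let the block length and the number of blocks grow, and apply outer codes as in Section V-D. The rates $(R_k-c)^+$ are then simultaneously achievable, which proves (b). ∎
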